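# Distinguishable Probabilistic Automata Are Hard to Learn without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inferring a finite state source from one long stream of its output is a basic task in sequence modeling. If the source can be restarted at will, probabilistic automata with deterministic transitions are known to be learnable in polynomial time whenever their states are distinguishable. We show that this fails for a single stream, assuming that learning parity with noise (LPN) is hard. We construct binary $n$-state automata in which the next-symbol probabilities of any two states differ by at least $n^{-3}$, yet telling their output from fair coin flips solves LPN in dimension $n^{1/3-o(1)}$. The automata are synchronizing, mix in $O(n)$ steps, and visit every state with frequency $\Omega(1/n)$. Unconditionally, all words of a given length up to $n^{1/3}/4$ are exactly equiprobable, and an exponential statistical query lower bound holds. The construction rests on a mixture of $K$ product distributions, none with an unbiased coordinate, that is exactly uniform on $K-1$ bits.

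## I. Preliminary Concepts

**Definition 1 (Probabilistic Finite State Automaton).** A PFSA $G=(\Sigma,Q,\delta,\pi)$ has a finite alphabet $\Sigma$ and a finite state set $Q$. In state $q$ it emits $x\in\Sigma$ with probability $\pi(q,x)$ and moves to $\delta(q,x)$. We assume that the resulting Markov chain on $Q$ is irreducible. The *stationary stream* of $G$ is its output when the initial state has the stationary distribution.

**Definition 2 (Distinguishability).** Let $P_q(w)$ be the probability that the output from state $q$ begins with the word $w$. A PFSA is *$\mu$-distinguishable* if, for all $q\ne q'$, some $w$ satisfies $|P_q(w)-P_{q'}(w)|\ge\mu$. It is *$\mu$-distinguishable in one step* if $w$ can always be a single symbol.

**Notation 1.** We identify $\{0,1\}$ with $\mathbb F_2$ and write $e_i$ for the $i$-th unit vector. *White noise*, denoted $W$, is a sequence of independent fair bits.

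### A. Learning with and without Resets

**Definition 3 (Stream Learner).** A stream learner receives $n,\mu,\epsilon$. It reads $N=N(n,\mu,\epsilon)$ symbols of the stationary stream of an unknown $\mu$-distinguishable PFSA with at most $n$ states. It must output a distribution $\hat p$ on $\Sigma$ such that
$$\mathbb E\,\|\hat p-\pi(q_N,\cdot)\|_{TV}\le\epsilon,$$
where $q_N$ is the state after these symbols.

This is a weak requirement, since no automaton has to be produced. For instance, take an online forecaster whose expected average log-loss is within $2\epsilon^2$ of that of the true automaton. Starting it a uniformly random number of steps before the end gives a stream learner, by Pinsker's inequality.

**Remark 1 (With Resets).** Suppose instead that the learner receives independent strings, all generated from one fixed state. Kearns et al. [12] showed that the general problem is as hard as LPN, using automata with exponentially small $\mu$. Ron, Singer and Tishby [17] introduced distinguishability and learned acyclic automata in time polynomial in $n$, $1/\mu$ and $1/\epsilon$. Clark and Thollard [8] extended this to automata with cycles and bounded expected string length. Palmer and Goldberg [14] removed the length bound for learning in variation distance. Algorithms for "data streams" in this literature [2] also receive separate strings.

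**Remark 2 (Without Resets).** For deterministic automata, resets can be dispensed with, both in query learning [15] and in passive learning of randomly labeled automata [10]. For probabilistic automata, polynomial time learning from one stream is known for suffix automata [16]. General single-stream methods [6], [18] compare the frequencies of words, and so depend on short words being informative. Prediction from a window of recent symbols [19] takes polynomial time for constant $\epsilon$ and a fixed alphabet.

To our knowledge, it has remained open whether distinguishable automata have a polynomial time stream learner. Section IV answers this in the negative, under the same assumption that is used in [12].

### B. Parity with Noise

**Definition 4 (LPN).** Fix a rational $\rho\in(0,1)$. A *secret* is a vector $s\in\mathbb F_2^m$ with $s_1=1$. Let
$$D_s(u)=2^{-m}\left(1+\rho(-1)^{u\cdot s}\right),\qquad u\in\mathbb F_2^m .$$
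Thus $u_2,\dots,u_m$ are uniform, and $u_1$ is the parity $\sum_{j\ge2}s_ju_j$, flipped with probability $(1-\rho)/2$. An algorithm receives independent samples, either from $D_s$ for a random secret or from the uniform distribution. Its *advantage* is the absolute difference between its two acceptance probabilities.

The *LPN assumption* is that, for some $\rho$, every polynomial time algorithm has advantage $m^{-\omega(1)}$. The *$a$-subexponential LPN assumption*, for a constant $a\in(0,1)$, is that time $2^{m^a}$ gives advantage at most $2^{-m^a}$ for all large $m$.

This decision problem is polynomially equivalent to recovering $s$ [4]. The best known running time is $2^{O(m/\log m)}$ [5].

## II. Biased Coins with a Uniform Mixture

In a distinguishable automaton, every state leaves its own trace on the output. We will hide these traces behind a random key. The key has to be stored in the state, so it has only logarithmically many bits, but it must protect polynomially many symbols. We first solve this problem for a finite sequence of coins.

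**Definition 5 (Masks).** Let $K\ge2$, and call $v\in\{0,\dots,K-1\}$ a *key*. For $1\le t\le K-1$, the function $z\mapsto\sum_v 1/(v-z)$ increases from $-\infty$ to $+\infty$ on the interval $(t-1,t)$. Let $a_t$ be its zero there. The $t$-th *mask* is
$$\Delta_t(v)=\frac1{v-a_t}.$$

**Lemma 1 (Size and Separation).** *For all $t$ and all keys $v\ne v'$,*
$$|\Delta_t(v)|\ge\frac1K,\qquad |\Delta_t(v)-\Delta_t(v')|\ge\frac1{K^2},\qquad \sum_v|\Delta_t(v)|\le6+2\ln K .$$

*Proof.* The first bound holds because $|v-a_t|<K$. The second follows from
$$|\Delta_t(v)-\Delta_t(v')|=|v-v'|\,|\Delta_t(v)|\,|\Delta_t(v')|.$$
For the third, $\sum_v\Delta_t(v)=0$ implies that the keys on the two sides of $a_t$ contribute equally. On at least one side, the nearest key is at distance at least $1/2$. That side contributes at most $2+\sum_{j\le K}1/j\le3+\ln K$. ∎

**Lemma 2 (Cancellation).** *For all real $z_1,\dots,z_{K-1}$,*
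$$\frac1K\sum_v\ \prod_{t=1}^{K-1}\bigl(1+z_t\Delta_t(v)\bigr)=1 .$$

*Proof.* Let $S$ be a nonempty set of indices. The $a_t$ are distinct, so partial fractions give
$$\prod_{t\in S}\Delta_t(v)=\sum_{t\in S}\frac{\Delta_t(v)}{\prod_{t'\in S\setminus\{t\}}(a_t-a_{t'})}.$$
Each $\Delta_t$ sums to zero over $v$, and hence so does the left side. Expanding the product in the statement leaves only the constant term. ∎

So if the key is uniform and the $t$-th coin has bias proportional to $\Delta_t(v)$, the coins are exactly independent and fair. The factors of proportionality may depend arbitrarily on the earlier coins.

**Remark 3.** The count $K-1$ is optimal, because cancellation forces $1,\Delta_1,\Delta_2,\dots$ to be orthogonal in $\mathbb R^K$. With $\pm1$-valued masks, all products of masks would be orthogonal, leaving room for only $\log_2K$ coins. The closest earlier construction we know is that of Chen and Moitra [7], whose mixtures of $K$ product distributions match the moments of the uniform distribution to order $\Theta(\sqrt K)$.

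## III. Constructing the Processes

**Notation 2 (Parameters).** Throughout, $m$ is sufficiently large in terms of $\rho$. Let $d$ be the least positive integer with $2^d\ge dm+3$, and put
$$K=2^d,\qquad k=dm+1,\qquad \Lambda=2d+6,\qquad \theta=\frac1{\Lambda K^2}.$$
Then $k+2\le K<2k$ and $K=\Theta(m\log m)$. By Lemma 1, $\sum_v|\Delta_t(v)|\le\Lambda$. Keys are identified with $\mathbb F_2^d$ by binary expansion.

**Notation 3 (Blocks).** A *block* $x$ consists of $dm$ bits followed by a *tail*, which is $0$, $10$ or $11$. Its length $|x|$ is $k$ or $k+1$. Every infinite binary sequence splits uniquely into blocks. Under white noise, the blocks are independent with law $\nu(x)=2^{-|x|}$.

Let $M(x)$ be the $d\times m$ matrix whose $(i,j)$ entry is $x_{(j-1)d+i}$. Let $M_t(x)$ be the same matrix with $x_t,x_{t+1},\dots$ replaced by zero.

### A. States and Wiring

The automaton emits a block $x$ under the current key, while computing the next key $M(x)s$. A state $(t,v,p)$ records the position of the next symbol in the block, the current key, and the partial product $p=M_t(x)s$. Formally,
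$$Q=\bigl\{(t,v,p):\ 1\le t\le k+1,\ v\in\mathbb F_2^d,\ p\in R_t\bigr\},$$
where $R_t=\operatorname{span}\{e_i:i\le\min(t-1,d)\}$. Since $k-d\ge k/2>K/4$, the number $n=|Q|$ satisfies
$$K^3/4\le n<K^3. \tag{1}$$

**Lemma 3 (Multipliers).** *In time polynomial in $m$, one can find rationals $c_t(p)\in[1/2,1]$ such that the $n$ products $c_t(p)\Delta_t(v)$, for $(t,v,p)\in Q$, are pairwise at least $1/(8K^5)$ apart.*

*Proof.* Products with the same $(t,p)$ are at least $1/(2K^2)$ apart, by Lemma 1. Choose the multipliers one at a time from the $K^4+1$ points of the grid of spacing $1/(2K^4)$ in $[1/2,1]$.

For an earlier product $y$ and a key $v$, the condition $|c\,\Delta_t(v)-y|<1/(4K^5)$ confines $c$ to an open interval of length at most $1/(2K^4)$. It therefore excludes at most one grid point. There are fewer than $K^4$ pairs $(y,v)$, so some grid point survives. Approximating the $a_t$ by bisection suffices to find a grid point that achieves half of this separation. ∎

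For $p\notin R_t$, we set $c_t(p)=1$.

**Definition 6 (The Automata $G_s$).** Let $s$ be a secret. Put $g_t=s_je_i$ for $t=(j-1)d+i$, where $1\le i\le d$ and $1\le j\le m$. Put $g_k=g_{k+1}=0$. In state $(t,v,p)$, the automaton $G_s$ emits $y\in\{0,1\}$ with probability
$$\frac{1+(-1)^y\,b(t,v,p)}2,\qquad b(t,v,p)=\theta\,c_t(p)\,\Delta_t(v).$$
If the block has ended, meaning that $(t,y)=(k,0)$ or $t=k+1$, it moves to $(1,p,0)$. Otherwise it moves to $(t+1,v,p+yg_t)$.

Only the transitions depend on the secret. By Lemmas 1 and 3 and Eq. (1), all states $q\ne q'$ satisfy
$$6n^{-2}\le\frac{\theta}{2K}\le|b(q)|\le K^{-2},\qquad |\pi(q,0)-\pi(q',0)|\ge\frac{\theta}{16K^5}\ge n^{-3}. \tag{2}$$

### B. The Law of the Stream

From state $(1,v,0)$, the next block is $x$ with probability $\nu(x)F_s(v,x)$, where
$$F_s(v,x)=\prod_{t=1}^{|x|}\Bigl(1+\theta(-1)^{x_t}\,c_t\bigl(M_t(x)s\bigr)\,\Delta_t(v)\Bigr).$$
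The key enters only through the masks, and $|x|\le K-1$. Lemma 2 therefore gives
$$\frac1K\sum_vF_s(v,x)=1\qquad\text{for every block }x. \tag{3}$$
The *aligned stream* is the output of $G_s$ from $(1,v,0)$ with $v$ uniform.

**Lemma 4 (Time Reversal).** *Let $(x^0,\dots,x^r)$ have density*
$$L_s=\prod_{i=1}^rF_s\bigl(M(x^{i-1})s,\ x^i\bigr)$$
*with respect to $\nu^{r+1}$. Then $x^1,\dots,x^r$ are distributed as the first $r$ blocks of the aligned stream. They can be generated as follows.*

1. *Draw all the tails, and the matrix $M(x^r)$, as under white noise.*
2. *For $i=r,\dots,1$, draw $M(x^{i-1})$ with density $M\mapsto F_s(Ms,x^i)$ relative to the uniform distribution.*

*In particular, the first block of the aligned stream has law $\nu$.*

*Proof.* If $M$ is uniform then so is $Ms$, because $s\ne0$. The extra block $x^0$ thus supplies a uniform initial key, and the first claim is the chain rule. By Eq. (3), each function in step 2 is a probability density. The product of these densities is $L_s$. The last claim is the case $r=1$. ∎

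**Definition 7 (Shifting).** To *shift* a random sequence with first block $x^1$, draw an independent uniform $J\in\{0,\dots,k\}$, condition on $J<|x^1|$, and delete the first $J$ symbols.

The event $j<|x^1|$ is determined by the first $j$ symbols. Shifted white noise is therefore white noise.

**Lemma 5 (Stationarity).** *The chain of $G_s$ is irreducible and aperiodic. Its stationary stream is the shifted aligned stream, and every state has stationary probability at least $1/(16n)$.*

*Proof.* Every symbol has positive probability in every state. Since $s_1=1$, the first $d$ symbols of a block can steer the partial product at position $t$ to any value in $R_t$. This gives irreducibility. The state $(1,0,0)$ lies on cycles of lengths $k$ and $k+1$, which gives aperiodicity.

Let $q_j$ be the state after $j$ symbols of the aligned stream, and define
$$\omega(q)=\sum_{j=0}^k\Pr\bigl(j<|x^1|,\ q_j=q\bigr).$$
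One step of the chain changes $\omega$ by adding the law of $q_{|x^1|}$ and subtracting that of $q_0$. These laws agree, because $x^1$ has law $\nu$ and so yields a uniform key. Thus $\omega$ is invariant, with total mass $k+\frac12$. Its normalization is the law of the state at which the shifted stream begins.

Under fair bits, a block reaches position $t$ with a given partial product $p\in R_t$ with probability at least $1/(2K)$. Under any key, this probability is multiplied by at least $(1-K^{-2})^k\ge1/2$. So each state has stationary probability at least
$$\frac1{k+1/2}\cdot\frac1K\cdot\frac1{4K}\ge\frac1{4K^3}\ge\frac1{16n}.\qquad∎$$

### C. Synchronization and Mixing

**Lemma 6 (Fast Synchronization).** *For every integer $j\ge1$, a uniform word of length $12jn$ sends all states of $G_s$ to one state with probability at least $1-n^24^{-j}$. After $12jn$ steps from any state, the chain is within $2^{-j}$ of stationarity in total variation.*

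*Proof.* Feed the same fair bits $y_1,y_2,\dots$ to two copies of the automaton. Their first block boundaries occur at times $0\le A_0\le B_0\le k$, determined by $y_1,\dots,y_{k-1}$. Condition on these bits.

A boundary at time $T$ is followed by one at time $T+k+y_{T+k}$, and this map is nondecreasing in $T$. The successive boundaries therefore satisfy $A_i\le B_i\le A_{i+1}$.

Let $I$ be the first index $i$ at which $A_i=B_i$, or $i\ge1$ and $A_i=B_{i-1}$. For $i<I$, the times $A_0<B_0<\dots<A_i<B_i$ are distinct, so $y_{A_i+k}$ and $y_{B_i+k}$ are fresh independent bits. Hence $B_i-A_i$, stopped at $I$, is a martingale in $[0,k+1]$ whose increments before $I$ have conditional variance $1/2$. It follows that $\mathbb E I/2\le(k+1)^2/4$, and so $\Pr(I\ge2K^2)\le1/4$.

At time $A_I$, both copies are at a boundary. One block later they are in the same state. Thus, with probability at least $3/4$, they merge within
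$$(2K^2+2)K\le3K^3\le12n$$
steps. Repeating $j$ times and taking a union bound over pairs proves the first claim.

By Eq. (2), the law of $3K^3$ symbols from any state has relative entropy at most $3K^3\cdot K^{-4}$ with respect to white noise. By Pinsker's inequality, it is within $1/8$ of white noise in total variation. So the laws of the state after $3K^3$ steps, from any two starts, are within $\frac14+\frac28=\frac12$ of each other. Submultiplicativity of this distance [13] proves the second claim. ∎

### D. Closeness to White Noise

**Proposition 1 (Unconditional Bounds).** *The stationary streams of the $G_s$ satisfy the following.*

1. *Every word $w$ with $|w|\le n^{1/3}/4$ has probability exactly $2^{-|w|}$.*
2. *If $N\le n^{4/3}/4$ and $f:\{0,1\}^N\to[-1,1]$, then*
$$\sum_s\bigl(\mathbb E_{G_s}f-\mathbb E_Wf\bigr)^2\le4 .$$

*Proof.* (1) We have $n^{1/3}/4\le k-d$. Consider the first $k-d$ symbols after shifting. If $J<d$, they lie in $x^1$, which has law $\nu$.

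If $J\ge d$, they lie in $x^1x^2$ and avoid the first $d$ symbols of $x^1$. Those $d$ symbols make the key $M(x^1)s$ uniform and independent of the rest of $x^1$. By Eq. (3), $x^2$ then has law $\nu$ and is independent of the rest of $x^1$. In both cases, the symbols have the same law as under white noise.

(2) Apply Lemma 4 with $r=K^3$, so that $rk\ge N+k$. Take expectations under $\nu^{r+1}$. Distinct secrets $s,s'$ are linearly independent, so $M(x)s$ and $M(x)s'$ are independent uniform keys. Summing out $x^0,x^1,\dots$ in this order and using Eq. (3) gives $\mathbb E L_sL_{s'}=1$. Summing out single symbols in the opposite order gives
$$\mathbb E L_s^2\le(1+K^{-4})^{r(k+1)}\le e.$$
Thus the functions $L_s-1$ are orthogonal, with squared norms at most $e-1$.

Let $\psi$ be the sum of $f$ over the windows that begin inside $x^1$, divided by $k+\frac12$. Then $|\psi|\le4/3$, and Lemma 5 gives
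$$\mathbb E_{G_s}f-\mathbb E_Wf=\mathbb E\,\psi(L_s-1).$$
Bessel's inequality bounds the sum of squares by $(e-1)(4/3)^2<4$. ∎

**Remark 4 (Word Counts and Statistical Queries).** Every word $w$ has probability at most $(2/3)^{|w|}$. By part 1, word probabilities must therefore be estimated to exponential accuracy before they show any departure from white noise.

Part 2 yields a statistical query bound by the usual argument [3]. Suppose an algorithm asks for the expectations of $h$ such functions, each to within $\tau$. The white noise answers are valid for all but $4h/\tau^2$ of the $2^{m-1}$ secrets. The permitted windows are much longer than the mixing time.

## IV. Complexity of Learning from a Stream

We now turn to arbitrary algorithms. There is a circularity to overcome: the key hides the computation of the next key, and both depend on the same secret. We resolve it by generating the stream backward in time.

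**Lemma 7 (One Step Backward).** *There is a procedure, not depending on $s$, that takes a block $x$ and a vector $U\in\mathbb F_2^m$ and returns a $d\times m$ matrix $M$, such that:*

1. *if $U\sim D_s$, then $M$ has density $F_s(Ms,x)$ relative to the uniform distribution;*
2. *if $U$ is uniform, then $M$ is uniform.*

*It can be implemented to within $2^{-B}$ in total variation in time $\operatorname{poly}(m,B)$.*

*Proof.* Take Fourier expansions over $\mathbb F_2^d$:
$$\Delta_t(v)=\sum_\alpha\hat\Delta_t(\alpha)(-1)^{\alpha\cdot v},\qquad c_t(p)=\sum_\beta\hat c_t(\beta)(-1)^{\beta\cdot p}.$$
Each $|\hat\Delta_t(\alpha)|$ is at most $\Lambda/K$. By Parseval's identity and Cauchy–Schwarz, $\sum_\beta|\hat c_t(\beta)|\le\sqrt K$. Define
$$w_t(\alpha,\beta)=\theta(-1)^{x_t}\hat\Delta_t(\alpha)\hat c_t(\beta),\qquad \lambda_t=\sum_{\alpha,\beta}|w_t(\alpha,\beta)|\le K^{-3/2}.$$

A *term* $\xi$ consists of a nonempty set $S\subseteq\{1,\dots,|x|\}$ and a pair $(\alpha_t,\beta_t)$ for each $t\in S$. Put
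$$w_\xi=\prod_{t\in S}w_t(\alpha_t,\beta_t),\qquad \alpha_\xi=\sum_{t\in S}\alpha_t,\qquad h_\xi=\sum_{t\in S}M_t(x)^{\mathsf T}\beta_t .$$
None of these depends on $s$. Multiplying out the definition of $F_s$ gives
$$F_s(v,x)=1+\sum_\xi w_\xi(-1)^{\alpha_\xi\cdot v+h_\xi\cdot s}.$$
Averaging over $v$ and using Eq. (3) shows that the terms with $\alpha_\xi=0$ sum to zero. Hence
$$F_s(v,x)=1+\sum_{\xi:\ \alpha_\xi\ne0}w_\xi(-1)^{\alpha_\xi\cdot v+h_\xi\cdot s}. \tag{4}$$
Moreover,
$$\sum_\xi|w_\xi|=\prod_t(1+\lambda_t)-1\le e^{1/\sqrt K}-1\le\rho .$$

The procedure selects $\xi$ with probability $|w_\xi|/\rho$, and selects nothing with the remaining probability. If nothing is selected, or if $\alpha_\xi=0$, it returns a uniform matrix. Otherwise, let $(-1)^\sigma$ be the sign of $w_\xi$. The procedure returns a uniformly random solution $M$ of
$$M^{\mathsf T}\alpha_\xi=U+h_\xi+\sigma e_1 .$$

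The linear map $M\mapsto M^{\mathsf T}\alpha_\xi$ is onto $\mathbb F_2^m$. So a uniform $U$ gives a uniform $M$. If $U\sim D_s$, the density of $M$ given $\xi$ is
$$2^mD_s\bigl(M^{\mathsf T}\alpha_\xi+h_\xi+\sigma e_1\bigr)=1+\rho\,(-1)^{\sigma+\alpha_\xi\cdot Ms+h_\xi\cdot s},$$
where we used $s_1=1$. Averaging over the selection gives Eq. (4) at $v=Ms$.

The terms need not be enumerated. First choose $\min S=t$ with probability $\rho^{-1}\lambda_t\prod_{t'>t}(1+\lambda_{t'})$. Then include each $t'>t$ independently with probability $\lambda_{t'}/(1+\lambda_{t'})$. Finally, for each $t\in S$, choose $(\alpha_t,\beta_t)$ with probability proportional to $|w_t(\alpha_t,\beta_t)|$. Computing the polynomially many $w_t(\alpha,\beta)$ to $B+O(\log m)$ bits, by bisection for the $a_t$, changes the joint law of $(\xi,\sigma)$ by at most $2^{-B}$. ∎

**Remark 5.** Absorbing a linear function of the secret by translating an LPN sample is the device of Applebaum et al. [1] for key-dependent messages. Realizing a small bias by a random affine function is used by Golowich, Moitra and Rohatgi [11]. Here the masks remove exactly those terms that a translation cannot absorb.

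**Proposition 2 (Main Result).** *For every large $m$, the binary automata $G_s$ have $n=\Theta((m\log m)^3)$ states and the following properties.*

1. *All next-symbol probabilities lie in $[1/3,2/3]$, and $G_s$ is $n^{-3}$-distinguishable in one step.*
2. *$G_s$ is synchronizing, has mixing time $O(n)$, and gives every state stationary probability at least $1/(16n)$.*
3. *Suppose a test running in time $T$ distinguishes the stationary stream of $G_s$, for random $s$, from white noise with advantage $\gamma$. Then LPN in dimension $m$ can be decided in time $T\cdot\operatorname{poly}(m,\log T)$ with advantage at least $\gamma-2^{-m}$.*

*Proof.* Parts 1 and 2 are Eq. (2) and Lemmas 5 and 6.

For part 3, the test reads at most $T$ symbols. Put $r=\lceil T/k\rceil+1$. Draw $J$ and the tails of $r$ blocks, conditioned on $J<|x^1|$. This condition involves only $J$ and the first tail. Draw $M(x^r)$ uniformly. For $i=r,\dots,2$, obtain $M(x^{i-1})$ by applying Lemma 7 to $x^i$ and a fresh input sample. Delete the first $J$ symbols of $x^1\cdots x^r$ and run the test.

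If the samples come from $D_s$, then by Lemmas 4, 5 and 7 the test sees the stationary stream of $G_s$. If they are uniform, it sees white noise. Taking $B=m+O(\log T)$ keeps the total rounding error below $2^{-m}$. ∎

The same proof applies to tests that read any number of independent streams.

**Corollary 1 (To Proposition 2: Hardness of Learning).** *Under the LPN assumption, no stream learner runs in time $\operatorname{poly}(n,1/\mu,1/\epsilon)$, even for automata with properties 1 and 2. Under the $a$-subexponential assumption, learning the $G_s$ with $\mu=n^{-3}$ and $\epsilon=n^{-2}$ takes time at least $2^{n^{a/3-o(1)}}$.*

*Proof.* Run the learner within its time bound, and let $\hat y$ be a most likely symbol under $\hat p$. Accept if the next symbol is $\hat y$. On white noise, this test accepts with probability $1/2$. On $G_s$, we have
$$\pi(q_N,\hat y)\ge\max_y\pi(q_N,y)-2\|\hat p-\pi(q_N,\cdot)\|_{TV}. \tag{5}$$
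By Eq. (2), the test accepts with probability at least $\frac12+3n^{-2}-2\epsilon=\frac12+n^{-2}$. Now apply Proposition 2. ∎

**Remark 6 (The Separation).** With resets to $(1,0,0)$, the same family is easy. Suppose $s_1,\dots,s_{j-1}$ are known, and let $t=(j-1)d+1$. The state before the $t$-th symbol is then known. If that symbol is $1$, the next state is one of two, according to $s_j$, and their next-symbol probabilities differ by at least $n^{-3}$. By Hoeffding's inequality, $O(n^6\log m)$ resets determine $s_j$ with error probability at most $m^{-2}$.

Without resets, the obstacle is purely computational. A Bayes mixture over secrets and initial states has cumulative excess log-loss at most $\ln(2^mn)$, and so needs only $O(m/\epsilon^2)$ symbols.

The construction can also be attached to an arbitrary automaton, making it distinguishable without any effect that an efficient test could detect.

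**Corollary 2 (To Proposition 2: Disguising Any Automaton).** *Assume LPN.*

1. *Let $H$ be a PFSA over $\Gamma$ with $n_H$ states, rational probabilities and description length $\operatorname{poly}(m)$. There are PFSA $H_s$ over $\Gamma\times\{0,1\}$, with $n_Hn$ states, that are $n^{-3}/(n_H|\Gamma|)$-distinguishable in one step. For random $s$, no polynomial time test distinguishes the stationary stream of $H_s$ from that of $H$ paired with independent white noise.*
2. *For every fixed $\zeta\in(0,1)$, no polynomial time stream learner attains error $\bar n^{-\zeta}$ on four-letter automata with $\bar n$ states that are $\bar n^{-3}$-distinguishable in one step.*

*Proof.* (1) Run $H$ and $G_s$ side by side, and let the multipliers $c_t(h,p)$ depend also on the current state $h$ of $H$. The proof of Lemma 3, on a grid $n_H$ times finer, separates the probabilities of the second coordinate by $n^{-3}/n_H$. Some single symbol accounts for a $1/|\Gamma|$ fraction of this difference. The product is irreducible because $H$ is irreducible and $G_s$ is irreducible and aperiodic.

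Start $H$ in its stationary distribution and the second component at $(1,v,0)$, with $v$ uniform. Once the run of $H$ and all the tails are fixed, the multipliers in each block are known functions of $(t,p)$, bounded by $1$. Eq. (3) and Lemmas 4 and 7 use nothing else about them.

In particular, the first block has law $\nu$ whatever the run of $H$. At its end, $H$ is therefore again stationary, and the key is uniform and independent of the state of $H$. The invariance argument of Lemma 5 now applies. So does the reduction of Proposition 2, with the run of $H$ drawn first.

(2) Put $m'=\lceil m^{\zeta/2}\rceil$ and choose an independent secret $s'\in\mathbb F_2^{m'}$. As in [12], let $H$ emit successive samples from $D_{s'}$, each in the order $u_2,\dots,u_{m'},u_1$. It needs at most $2m'$ states. By part 1 and LPN in dimension $m'$, the stream of $H_s$ is indistinguishable from uniform symbols.

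In a $1/m'$ fraction of the steps, the likelier symbol of $H$ has probability $(1+\rho)/2$. By Eq. (5), applied to the first coordinate, a learner with error $\bar n^{-\zeta}\le m^{-\zeta}$ gives a test with advantage at least $\rho/(2m')-2m^{-\zeta}$. This is inverse polynomial in $m$, a contradiction. ∎

Finally, we record an upper bound of the same form as Corollary 1. It combines exponential synchronization, as in Travers and Crutchfield [20], with a standard context predictor.

**Proposition 3 (Upper Bound).** *Binary $\mu$-distinguishable PFSA with probabilities in $[1/3,2/3]$ have a stream learner running in time $(2n/\epsilon)^{O(\mu^{-2}\log(2/\mu))}$.*

*Proof.* A distinguishing word $w$ satisfies $(2/3)^{|w|}\ge\mu$, so its length is at most $\ell=\lceil\log_{3/2}(2/\mu)\rceil$. Distinct states therefore give laws on $\{0,1\}^\ell$ at total variation distance at least $\mu$. Their Bhattacharyya coefficient is at most $\sqrt{1-\mu^2}$. Induction on $j$ gives
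$$\sum_{|w|=j\ell,\ \delta(q,w)\ne\delta(q',w)}\sqrt{P_q(w)P_{q'}(w)}\le e^{-j\mu^2/2}.$$

Given the last $L=j\ell$ symbols $w$, guess the current state to be $\delta(\hat q,w)$, where $\hat q$ maximizes $P_{\hat q}(w)$. Summing the bound above over $q'$ shows that the guess is wrong with probability at most $\eta=ne^{-j\mu^2/2}$.

Mix the guessed state's next-symbol distribution with weight $\eta$ of a fair coin. This gives a predictor based on $L$ symbols with expected excess log-loss $O(\eta\log(1/\eta))$ per step. Laplace's rule, run separately in each of the $2^L$ contexts, loses at most $2^L\ln(N+1)$ more than any such predictor over $N$ steps.

Taking $j=O(\mu^{-2}\log(2n/\epsilon))$ and $N=\operatorname{poly}(2^L,1/\epsilon)$ makes the average excess loss at most $2\epsilon^2$. The observation after Definition 3 finishes the argument. ∎

## V. Example

We illustrate the masks for $K=4$. The three zeros are $3/2$ and $(3\pm\sqrt5)/2$. With $\varphi=(1+\sqrt5)/2$, the masks are as follows.

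| | $v=0$ | $v=1$ | $v=2$ | $v=3$ |
|---|---|---|---|---|
| $\Delta_1$ | $-\varphi^2$ | $\varphi$ | $\varphi^{-1}$ | $\varphi^{-2}$ |
| $\Delta_2$ | $-2/3$ | $-2$ | $2$ | $2/3$ |
| $\Delta_3$ | $-\varphi^{-2}$ | $-\varphi^{-1}$ | $-\varphi$ | $\varphi^2$ |

Each row sums to zero, and so does each product of distinct rows. For instance,
$$\Delta_1\Delta_3=(1,-1,-1,1),\qquad \Delta_1\Delta_2\Delta_3=(-2/3,\,2,\,-2,\,2/3).$$

Toss three coins with biases $c_t\Delta_t(v)/3$, where $c_t\in[1/2,1]$. An observer who can repeat the experiment with $v=0$ can estimate every $c_t$. If $v$ is drawn afresh and hidden each time, the observer sees three fair coins, whatever the $c_t$ are. A reset puts the learner in the first situation. Proposition 2 shows that, under LPN, a stream leaves an efficient learner in the second.

## VI. Summary, Conclusion & Future Work

Under the LPN assumption, distinguishability does not make probabilistic automata efficiently learnable from a single stream, even when combined with positivity, fast mixing and synchronization. With resets, the cost of learning is polynomial in $1/\mu$. Without them, for binary automata with probabilities in $[1/3,2/3]$, time $(n/\epsilon)^{O(\mu^{-c})}$ is achievable for every $c>2$. Under $a$-subexponential LPN, it is impossible for $c<a/9$.

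We have not determined the best exponent $c$. It also remains to decide whether the exponent $1/3$ in Propositions 1 and 2 can be raised.
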